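# The Limits of Privity in Signature by Counterparts

Claude

*Autonomous unpublished manuscript*

**Abstract.** In van der Meyden's logic of contract signature, $n$ parties can form a contract by independently signing a self-referential text that names them all. We ask how many of these names can be dropped when the parties form a network and each requires only that, if it is bound, so are its neighbours. We assume that the parties sign independently and that none is trusted. Their documents may be of any number and length, and may use quotation and self-reference, but not the logic's entailment operator. Under these assumptions, it is possible for every party to name only itself and its neighbours if and only if the network is chordal. In a ring, somebody must name a party at distance at least $n/3$. The least total number of names is $\Theta(n\log n)$ for square grids and $\Omega(n^2/\log^2 n)$ for certain networks of maximum degree four. On the latter, the contract in which everybody names everybody is therefore optimal within a factor $O(\log^2 n)$.

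## 1 Introduction

Large transactions are often assembled from small contracts. In a chain of house sales, an owner is willing to buy only if she also sells. A supplier will promise delivery only if its own suppliers do. The participants need their contracts to come into force together, yet each deals only with its immediate counterparties, and may not know who the others are. Borrowing a legal term, we say that documents respect *privity* if they name nobody except the signer and its counterparties.

Van der Meyden [13] gives a logical account of signature in counterparts, the process in which parties sign separate copies without waiting for one another. For parties $1,\dots,n$ and terms $p$, his contract is
$$m=\tau x.\Big(\big(\textstyle\bigwedge_{i=1}^n i\ \mathit{sig}\ x\big)\Rightarrow p\Big),$$
read as "if everybody signs this text, then $p$". It works for any pattern of dependence among the parties. However, each party must name all the others, for a total of $n^2$ names.

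Our question is how far this can be improved. One might expect that self-reference, having resolved the circular dependence between two signers, would also allow small contracts to be interlocked around a longer cycle. We show that it does not. In the logic without its entailment operator, four mutually distrustful parties in a ring cannot safely form their contracts by independently signing documents that respect privity.

This is a case of a general obstruction, Proposition 4, which is the main result of the paper. Combined with a construction for chordal networks, it has the following consequences in the same setting.

- Privity can be respected exactly in the chordal networks.
- The distance at which parties must be named is determined, up to a factor of about three, by the tree-length of the network. For a ring it is exactly $\lceil n/3\rceil$.
- The least total number of names is $\Theta(n\log n)$ in a square grid, and $\Theta(n^{2-2/d})$ in a grid of fixed dimension $d\ge3$.
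- Some networks of maximum degree four require $\Omega(n^2/\log^2 n)$ names. For each fixed $\varepsilon>0$, some networks of degree $O(n^\varepsilon)$ require $\Omega(n^2)$, matching $m$.

Section 2 recalls the logic, and Section 3 states the problem. Sections 4 and 5 present the construction and the obstruction. Section 6 derives the bounds on the number of names. Sections 7 and 8 discuss earlier work and remaining questions. The proof of the obstruction is in the appendix.

## 2 The Logic and its Semantics

Terms and formulas are given by
$$t::=x\mid i\mid o(t_1,\dots,t_k)\mid\phi,\qquad
\phi::=q\mid\neg\phi\mid\phi\wedge\phi\mid i\ \mathit{sig}\ t\mid\Box_i\phi\mid\tau x.\phi,$$
where $x$ is a variable, $i$ an agent, $o$ an operator name and $q$ an atomic proposition. The formula $i\ \mathit{sig}\ t$ says that $i$ has signed $t$, and $\Box_i\phi$ is our notation for "$i$ assents to $\phi$". A *document* is a closed term, and a *signature atom* is a sentence $i\ \mathit{sig}\ t$.

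This is the language of [13] without the entailment operator $t\rightarrowtail\phi$, which serves there to describe what a text means. The offer, acceptance and counterpart texts of [13] do not use it. We also assume no external conventions about entailment, since these could make a bare token stand for a text naming everybody.

A *structure* is a set of worlds, with directed edges labelled by agents, and with truth values at each world for the atomic propositions and signature atoms. Boolean connectives have their usual meaning. The sentence $\Box_i\phi$ holds at $w$ if $\phi$ holds at the target of every $i$-edge from $w$. The sentence $\tau x.\phi$ holds if its *unfolding* $\phi[x\mapsto\tau x.\phi]$ does. A document that is not a formula is treated as true everywhere.

The *rank* of a sentence is the number of its connectives, including $\Box_i$ and $\tau$, that lie outside signature atoms. Variables occur only inside signature atoms, so each truth clause reduces the rank.

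A signature atom $j\ \mathit{sig}\ t$ is

- *binding* if, whenever it holds at the source of a $j$-edge, $t$ holds at the target;
- *persistent* if, whenever it holds at the source of any edge, it holds at the target.

A *model* is a structure in which every signature atom is binding and persistent. On our language, this gives the same validities as conditions SC1–SC3 of [13]. Indeed, SC1 and SC2 make atoms binding, and SC3 is persistence. Conversely, a model in our sense satisfies SC1–SC3 if its entailment relation is taken to relate each document to the worlds where it is true, and other terms to no world.

A *ledger* $L$ is a finite set of signature atoms. An *$L$-model* is a model in which all members of $L$ hold everywhere. Party $i$ *accepts* $\phi$ under $L$ if $\bigwedge L\Rightarrow\Box_i\phi$ is valid.

**Proposition 1.** *Party $i$ fails to accept $\phi$ under $L$ if and only if some $L$-model has a world that falsifies $\phi$ and satisfies all documents signed by $i$ in $L$.*

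*Proof.* Suppose $\bigwedge L\wedge\neg\Box_i\phi$ holds at a world $w$ of a model. By persistence, the part reachable from $w$ is an $L$-model. Some $i$-edge from $w$ leads to a world falsifying $\phi$, and this world satisfies $i$'s documents because signatures are binding.

Conversely, given a world $v$ as described, add a new world whose true signature atoms are exactly $L$ and whose only edge is an $i$-edge to $v$. The result is a model, and the new world falsifies $\bigwedge L\Rightarrow\Box_i\phi$. ∎

It follows that a party accepts the formulas it signs, and that acceptance is closed under propositional consequence. Moreover, if $k$ accepts $\phi$, then $\Box_k\phi$ holds throughout every $L$-model, so every party accepts $\Box_k\phi$.

A set $\Sigma$ of sentences is *closed* if it contains the immediate subformulas of its Boolean and $\Box$ members, the unfolding of each member $\tau x.\phi$, and the sentence $\psi$ for each member $j\ \mathit{sig}\ \psi$. The closure of a finite set is finite and names no new agents. As in the $\mu$-calculus, each member arises from a subformula occurrence by substituting the enclosing $\tau$-sentences for its free variables.

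The *$\Sigma$-type* of a world records which members of $\Sigma$ hold there. For finite $\Sigma$, we identify it with the corresponding conjunction of members and negated members.

**Proposition 2.** *Let $\Sigma$ be closed. None of the following operations on a structure changes the $\Sigma$-type of a remaining world:*

1. *redirecting any set of edges, each to a world with the same $\Sigma$-type as its old target;*
2. *deleting edges whose labels are not named in $\Sigma$;*
3. *changing the truth values of signature atoms outside $\Sigma$;*
4. *discarding a set of worlds that no edge from a remaining world enters.*

*Proof.* Use induction on the rank of a sentence in $\Sigma$. The only case needing comment is $\Box_j\psi$ under (1). By induction, $\psi$ keeps its truth value at each new target, and this equals its value at the old target. ∎

## 3 Networks of Contracts

A *network* is a finite undirected graph $G=(V,E)$ whose $n$ vertices are the agents. Adjacent agents are counterparties. A fixed atomic proposition $p$ says that the transaction goes ahead, and a party is *bound* if it accepts $p$.

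A *scheme* assigns a finite set $C_i$ of documents to each party $i$. These sets are fixed in advance, which expresses that the parties sign independently. Party $i$ *conforms* in a ledger if the documents it signs there are exactly $C_i$. Let $L^*$ be the ledger in which everybody conforms. A scheme is *correct* if it has the following two properties.

- **Effectiveness.** Under $L^*$, every party is bound.
- **Safety.** Under every ledger in which $i$ conforms and is bound, every neighbour of $i$ is bound.

Safety places no trust in the other parties. They may sign nothing, or any documents at all, including contradictory ones.

Let $N(i)$ consist of $i$, its neighbours, and all agents named anywhere in $C_i$, including inside quotations. A scheme *respects privity* if each $N(i)$ contains only $i$ and its neighbours. Its *radius* is the largest distance in $G$ from a party $i$ to a member of $N(i)$. Its *cost* is $\sum_i|N(i)|$.

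We write $\rho(G)$ and $\nu(G)$ for the least radius and the least cost of a correct scheme. The documents of any correct scheme have total length at least $\nu(G)-n-2|E|$.

**Example 1.** The scheme $C_i=\{m\}$ is correct for every network and has cost $n^2$. If all parties sign $m$, then all are bound [13]. If some party has not signed $m$ in $L$, take a single world without edges at which exactly the signature atoms of $L$ hold and $p$ is false. This world satisfies $m$, so by Proposition 1 no conforming party is bound.

## 4 Signature in Chordal Networks

In a chain, it is enough to pass conditional offers from one end to the other.

**Example 2.** On the path $1-2-3$, let the parties sign, respectively,
$$\Box_2p\Rightarrow p,\qquad
\Box_1(\Box_2p\Rightarrow p)\Rightarrow(\Box_3p\Rightarrow p),\qquad
\Box_2(\Box_3p\Rightarrow p)\Rightarrow p.$$
Party 1 offers to be bound if 2 is. Party 2 makes a similar offer to 3, provided that it has the offer from 1. Party 3 accepts. Parties 1 and 3 never name each other.

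A graph is *chordal* if it has no induced cycle of length four or more. Equivalently, its vertices can be ordered so that the later neighbours of each vertex form a clique [7]. The example extends along such an ordering.

**Proposition 3.** *Let $H$ be a chordal graph on $V$ that contains $G$. Then $G$ has a correct scheme in which each $N(i)$ contains only $i$ and its neighbours in $H$.*

*Proof.* Fix an ordering as above. Let $H^-(i)$ and $H^+(i)$ be the sets of earlier and later $H$-neighbours of $i$. Define
$$o_i=\Big(\bigwedge_{j\in H^+(i)}\Box_jp\Big)\Rightarrow p,\qquad
c_i=\Big(\bigwedge_{k\in H^-(i)}\Box_ko_k\Big)\Rightarrow o_i,$$
and let $C_i=\{c_i\}$. For $k\in H^-(i)$, the set $H^+(k)$ is a clique containing $i$. Hence $c_i$ names only $i$ and its $H$-neighbours.

Under $L^*$, induction upwards through the ordering shows that each $i$ accepts $o_i$. Induction downwards then shows that each $i$ accepts $p$. This proves effectiveness.

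For safety, let $i$ conform and be bound under $L$. We claim that every $k\in H^-(i)$ accepts $o_k$ and every $j\in H^+(i)$ accepts $p$. Suppose that one of these parties, $l$, does not. Take an $L$-model and a world $v$ witnessing this, as in Proposition 1. Add a world at which exactly the signature atoms of $L$ hold, $p$ is false, and the only edge is an $l$-edge to $v$. The result is an $L$-model. The new world satisfies $c_i$, since one of its conditions fails there. By Proposition 1, $i$ is not bound, a contradiction.

It remains to show that the members $k$ of $H^-(i)$ are bound. Take them in decreasing order. Each member of the clique $H^+(k)$ is $i$, or lies in $H^+(i)$, or is a member of $H^-(i)$ later than $k$. All of these are bound. Since $k$ accepts $o_k$, it is bound too. ∎

## 5 An Obstruction on Cycles

If the chain of Example 2 is closed into a long ring, nobody is left to make the first offer. That alone does not rule out other schemes. Neighbours might sign self-referential side agreements, or offers to make offers, or clauses about what would follow from signatures not yet given. The next result excludes all of these.

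**Proposition 4.** *Let $r\ge1$ and $c>3r$ be integers. Suppose that the vertices of a cycle of $G$ are divided into consecutive nonempty arcs $A_0,\dots,A_{c-1}$. Consider a scheme in which, whenever $i\in A_a$, $j\in A_b$ and $j\in N(i)$, the distance between $a$ and $b$ modulo $c$ is at most $r$. If the scheme is safe, then it is not effective.*

The idea of the proof is as follows. Suppose that a party $z$ on the cycle has not signed and is not bound. By safety, the next party is not bound either. We carry this conclusion around the cycle, using a different ledger at each step. In that ledger the current party conforms, while the parties it names sign texts that imitate the situation constructed so far.

After a while, the current party's documents cannot refer to $z$. From then on we can treat $z$'s signatures as present, and so pass through $z$ when we next reach it. After sufficiently many turns, no trace of the original omission remains, and we obtain a countermodel for the fully signed ledger. The appendix gives the full argument.

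The hypothesis concerns only parties on the cycle. It therefore does not help to add an untrusted broker who names everybody and is named by everybody. A trusted broker does help: apply Proposition 3 to the star centred on the broker. Provided that the broker conforms, a conforming party is then bound only if all parties are.

**Proposition 5.** *A network has a correct scheme that respects privity if and only if it is chordal.*

*Proof.* If $G$ is chordal, apply Proposition 3 with $H=G$. Otherwise, take an induced cycle of length at least four, and apply Proposition 4 with single vertices as arcs and $r=1$. ∎

When privity must be given up, we can estimate by how much. The *tree-length* $\mathrm{tl}(G)$ of a connected graph is the least $r$ such that $G$ has a tree decomposition in which any two vertices of a bag are at distance at most $r$ in $G$ [5].

We use a theorem of Berger and Seymour [3, Theorem 1.5]: if $\mathrm{tl}(G)\ge2$, then $G$ has a cycle $C$ and a set $F$ of at least $\mathrm{tl}(G)-1$ edges of $C$ such that any two vertices $u,v$ of $C$ are joined by a path in $C$ containing at most $d_G(u,v)$ edges of $F$.

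**Proposition 6.** *Every connected network with at least two vertices satisfies*
$$\frac{\mathrm{tl}(G)-1}{3}\le\rho(G)\le\mathrm{tl}(G).$$
*For a ring of $n\ge3$ parties, $\rho(G)=\lceil n/3\rceil$.*

*Proof.* Making every bag of a tree decomposition a clique produces a chordal graph, so Proposition 3 gives the upper bound.

Suppose that a correct scheme has radius $r$ with $3r<\mathrm{tl}(G)-1$. Take $C$ and $F$ as above. Deleting $F$ divides $C$ into more than $3r$ arcs. Two vertices of $C$ at distance at most $r$ in $G$ lie in arcs at cyclic distance at most $r$. This contradicts Proposition 4.

For a ring, Proposition 4 with single vertices as arcs gives $n\le3r$. Conversely, choose three vertices that divide the ring into paths of at most $\lceil n/3\rceil$ edges, and make each path a clique. The result is chordal, so Proposition 3 applies. ∎

## 6 Counting Names

Call $i$ and $j$ *linked* if $j\in N(i)$ or $i\in N(j)$. Equal or adjacent parties are always linked. For counting, we need only the case of four arcs.

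**Proposition 7.** *Fix a correct scheme. For $a\in\mathbb Z_4$, let $P_a$ be a walk in $G$ from $x_a$ to $x_{a+1}$. Then, for some $a$, a vertex of $P_a$ is linked to a vertex of $P_{a+2}$.*

*Proof.* Suppose not. Opposite walks are then disjoint, with no edge between them. In particular, $x_a\ne x_{a+1}$. So there is a closed walk whose cyclic vertex sequence consists of four nonempty segments $S_0,\dots,S_3$, with the vertices of $S_a$ taken from $P_a$. Choose a shortest one.

No vertex occurs in opposite segments. By minimality, none occurs twice in one segment. Suppose that $u$ occurs in both $S_a$ and $S_{a+1}$. We can shorten the walk by deleting one occurrence and everything between the two. This can be done leaving both segments nonempty, unless $u$ is first in $S_a$ and last in $S_{a+1}$. But then $u\in P_a$ is adjacent to the first vertex of $S_{a+2}$, which is impossible.

The walk is therefore a cycle, and it contradicts Proposition 4 with $r=1$ and $c=4$. ∎

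It follows that a network is expensive whenever it can carry traffic with little congestion.

**Proposition 8.** *Let $W\subseteq V$ be nonempty. For each $x,y\in W$, let $P_{xy}$ be a randomly chosen walk from $x$ to $y$. Suppose that, when $x$ and $y$ are independent and uniform in $W$, each vertex lies on $P_{xy}$ with probability at most $\gamma$. Then $\nu(G)\ge1/(4\gamma^2)$.*

*Proof.* Fix a correct scheme. Choose $x_0,\dots,x_3$ independently and uniformly from $W$, and then choose the walks $P_a=P_{x_ax_{a+1}}$ independently. Opposite walks depend on disjoint sets of random choices. Hence, for any $i$, $j$ and $a$,
$$\Pr[\,i\in P_a\text{ and }j\in P_{a+2}\,]\le\gamma^2.$$
By Proposition 7, such an event always occurs for some $a$, some $i$ and some $j\in N(i)$. Thus $1\le4\gamma^2\sum_i|N(i)|$. ∎

For $k\ge2$, the *de Bruijn network* $B(k,d)$ has as vertices the $n=k^d$ words of length $d$ over $k$ letters. Distinct words are adjacent if one arises from the other by deleting its first letter and appending a letter. The maximum degree is at most $2k$.

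**Proposition 9.** *We have $\nu(B(k,d))\ge n^2/(4(d+1)^2)$. In particular:*

1. *the networks $B(2,d)$ have maximum degree at most four and $\nu=\Omega(n^2/\log^2n)$;*
2. *for fixed $d$, the networks $B(k,d)$ have maximum degree at most $2n^{1/d}$ and $\nu=\Theta(n^2)$.*

*Proof.* Let $P_{xy}$ visit the $d+1$ successive factors of length $d$ of the word $xy$, omitting immediate repetitions. When $x$ and $y$ are independent and uniform, each factor is uniform. Proposition 8 applies with $W=V$ and $\gamma=(d+1)/n$. The upper bound in (2) is Example 1. ∎

For general networks we use the following fact from Marx [11, Section 3]. If $G$ has treewidth greater than $3k$, with $k\ge2$, then there is a set $W$ of $2k+1$ vertices such that one can simultaneously send a flow of value $\alpha=\Omega(1/(k\log k))$ between each pair in $W$, with total flow at most one through each vertex.

**Proposition 10.** *If $G$ has treewidth $w\ge2$, then $\nu(G)=\Omega(w^2/\log^2w)$ and $\nu(G)\le(2w+1)n$.*

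*Proof.* For the lower bound we may assume that $w$ is large. Take $k=\lfloor(w-1)/3\rfloor$, and choose $P_{xy}$ in proportion to the flow on each path between $x$ and $y$. Let $P_{xx}$ be trivial. Then $\gamma=O(1/(\alpha|W|^2))=O((\log k)/k)$, and Proposition 8 applies.

For the upper bound, $G$ lies in a chordal graph with at most $wn$ edges. Apply Proposition 3. ∎

For grids, the order of growth can be determined exactly.

**Proposition 11.** *Fix $d\ge2$, and let $G$ be the grid $\{1,\dots,k\}^d$, with $n=k^d$. Then $\nu(G)=\Theta(n\log n)$ if $d=2$, and $\nu(G)=\Theta(n^{2-2/d})$ if $d\ge3$.*

*Proof.* For the upper bounds we use nested dissection [8]. Induced subgraphs of chordal graphs are chordal, so we may enlarge $k$ to the next number of the form $2^l-1$. Remove the $d$ middle hyperplanes and recurse on the $2^d$ remaining cubes. Give each cube in the recursion a bag consisting of its middle hyperplanes and its neighbours outside the cube.

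These bags form a tree decomposition. At the level with side $s$, there are $O((k/s)^d)$ bags of size $O(s^{d-1})$. Making them cliques adds $O(k^ds^{d-2})$ edges. The sum over all levels is $O(k^2\log k)$ for $d=2$ and $O(k^{2d-2})$ for $d\ge3$. Now apply Proposition 3.

For the lower bound when $d\ge3$, let $P_{xy}$ correct the coordinates one at a time. Each of its $d$ legs lies on a line whose $d-1$ fixed coordinates are independent and uniform. Thus $\gamma\le d/k^{d-1}$, and Proposition 8 gives the bound.

For $d=2$, fix a correct scheme. Let $s$ be a power of three with $3s\le k$, and take $\lfloor k/(3s)\rfloor^2$ disjoint square blocks of side $3s$. Within a block, consider the $s^2$ pairs consisting of one of the first $s$ rows and one of the last $s$ rows, and the corresponding $s^2$ pairs of columns.

Either every such pair of rows is joined by a link within the block, or every such pair of columns is. Otherwise an unlinked pair of rows and an unlinked pair of columns would bound a rectangle contradicting Proposition 7. So the block contains at least $s^2$ linked pairs of vertices whose $\ell_\infty$-distance lies strictly between $s$ and $3s$.

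Each value of $s$ therefore contributes at least $k^2/36$ linked pairs. Different values contribute different pairs, and there are $\lfloor\log_3k\rfloor$ values. Each linked pair adds at least one to the cost. ∎

## 7 Related Work

The logic, its semantics and the contract $m$ are due to van der Meyden [13]. That paper also describes a linear chain of conditional offers, of which Proposition 3 is a relative. The chain is safe only if the signatures are given in order, whereas our documents contain the necessary checks themselves. We know of no earlier lower bound on the names that documents in this logic must contain.

Self-reference has a similar coordinating role in program equilibrium [14, 2], where a player's program inspects the programs of the other players. Our results concern what self-reference can achieve when each text may refer to only some of the participants.

Graph conditions are known for several kinds of interactive exchange. Herlihy [9] relates atomic cross-chain swaps to strong connectivity. Clark, Georgiou, Poon and Chrobak [4] characterize the swaps achievable with hashed timelock contracts. Mauw and Radomirović [12] characterize fairness for a class of multi-party signing protocols with a trusted third party. These works concern the exchange of messages over time. In our setting all signatures are public, and the restriction is on what the signed texts may mention.

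Unrolling a network to prove an impossibility result is an idea of Angluin [1] and of Fischer, Lynch and Merritt [6]. The additional difficulty here is that signature atoms persist along every edge of a model, so they are not local facts. The proof must identify a stage at which a missing signature can be restored without any party's documents detecting it. The manipulation of types in Proposition 2 is standard modal logic.

The geometric arguments are adapted from the theory of chordal completion. The threshold $3r$ appears for tree decompositions in [3, Lemma 2.3]. The $n\log n$ bounds for chordal completion of the square grid are due to Hoffman, Martin and Rose [10] and George [8]. Proposition 4 is what makes lower bounds of this kind applicable to arbitrary schemes.

## 8 Conclusion

For independent signature among mutually distrustful parties, with documents that do not use the entailment operator, the contract naming all parties can be improved substantially on networks of small treewidth. On some sparse networks it can hardly be improved at all. Our lower bounds allow self-reference, while the construction that matches them on rings and grids does not use it.

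We have not closed the gap between $n^2/\log^2n$ and $n^2$ for bounded degree, or the factor of three in Proposition 6. Nor do we characterize exactly which families of sets $N(i)$ admit a correct scheme. Documents that speak about entailment, and processes in which parties inspect the ledger before deciding what to sign, lie outside our results.

## Appendix: Proof of Proposition 4

Assume that the scheme is safe. List the vertices of the cycle periodically as $v_0,v_1,\dots$, starting at the first vertex $z=v_0$ of $A_0$. Let $h(t)$ be the number of arc boundaries crossed in the first $t$ steps. Then $v_t\in A_{h(t)\bmod c}$. The function $h$ is unbounded and increases by zero or one at each step.

Let $\Sigma_i$ be the closure of the set consisting of $p$ and the formulas in $C_i$. It names only agents in $N(i)$. Let
$$Z=\{z\ \mathit{sig}\ d : d\in C_z\}\subseteq L^*.$$

We construct structures $M_0\subseteq M_1\subseteq\cdots$. The worlds added at stage $t$ have *owner* $v_t$ and *height* $h(t)$. Older worlds keep their atoms and outgoing edges, so truth at them never changes. A world is *low* if its height is at most $r$. We maintain the following invariants.

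- **I1.** A $j$-edge from a world of height $a$ ends at a world owned by $j$, with height in $[a-r,a]$.
- **I2.** Every world added after stage 0 satisfies all documents that the scheme assigns to its owner.
- **I3.** The atoms of $L^*\setminus Z$ hold everywhere. The atoms of $Z$ hold at all worlds that are not low.
- **I4.** Every signature atom is binding. Every signature atom persists along every edge, except that atoms of $Z$ need not persist along edges whose source is not low.
- **I5.** Each stage $t$ contains a world $u_t$ at which $p$ is false.

Let $M_0$ consist of a single world $u_0$ without edges, at which $p$ is false and the true signature atoms are exactly $L^*\setminus Z$. The invariants hold.

Now let $t\ge1$, and suppose that $M_{t-1}$ is given. Write $i=v_t$ and $a=h(t)$, and put
$$K=\begin{cases}L^*\setminus Z&\text{if }a\le r,\\ L^*&\text{if }a>r.\end{cases}$$
If $i=z$, then a full turn has been completed, so $a\ge c>r$. In every case, therefore, $K$ contains $i\ \mathit{sig}\ d$ for all $d\in C_i$.

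**Step 1: the part of the structure visible to $i$.** If $r<\delta\le2r$, then both $\delta$ and $c-\delta$ exceed $r$. The hypothesis on the arcs therefore gives:

> $(*)$ No world of $M_{t-1}$ with height in $[a-2r,a-r)$ has its owner in $N(i)$.

Let $U$ consist of the worlds of $M_{t-1}$ of height at least $a-r$, together with their outgoing edges that have labels in $N(i)$. By I1 and $(*)$, all these edges end in $U$. By Proposition 2, worlds have the same $\Sigma_i$-types in $U$ as in $M_{t-1}$. Since $r\ge1$, we have $u_{t-1}\in U$.

We claim that every signature atom in $\Sigma_i$ is binding and persistent in $U$, and that the atoms of $K\cap\Sigma_i$ hold throughout $U$. Bindingness follows from I4 and the preservation of types. For the remaining assertions, I3 and I4 leave only the atoms of $Z$ to consider.

- If $a\le r$, every world of $U$ is low. These atoms persist by I4, and none belongs to $K$.
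- If $r<a\le2r$, then $(*)$ applied to $u_0$ gives $z\notin N(i)$. None of these atoms belongs to $\Sigma_i$.
- If $a>2r$, no world of $U$ is low. These atoms hold throughout $U$ by I3.

This proves the claim. Also, every world of $U$ owned by $i$ satisfies $C_i$. This follows from I2, because if $i=z$ then $a>r$ and $u_0\notin U$.

**Step 2: a ledger under which $i$ is not bound.** For $j\in N(i)\setminus\{i\}$, let $\theta_j$ be the disjunction of the $\Sigma_i$-types of the worlds of $U$ owned by $j$. An empty disjunction is a contradiction. Add enough double negations to $\theta_j$ that $j\ \mathit{sig}\ \theta_j$ is not in $\Sigma_i$. Define
$$L=\{i\ \mathit{sig}\ d:d\in C_i\}\ \cup\ (K\cap\Sigma_i)\ \cup\ \{j\ \mathit{sig}\ \theta_j:j\in N(i)\setminus\{i\}\}.$$
Party $i$ conforms in $L$, and $L\cap\Sigma_i=K\cap\Sigma_i$.

In a copy of $U$, make each signature atom outside $\Sigma_i$ true everywhere if it belongs to $L$, and false everywhere otherwise. This preserves $\Sigma_i$-types. The copy is an $L$-model. For atoms in $\Sigma_i$, this is the claim of Step 1. The other atoms are constant, hence persistent. Those in $L$ are binding, because $i$-edges end at worlds satisfying $C_i$, and $j$-edges with $j\ne i$ end at worlds satisfying $\theta_j$.

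Consider the neighbour $j=v_{t-1}$ of $i$. In the copy, $u_{t-1}$ satisfies $\theta_j$ and falsifies $p$. If $t=1$, then $a\le r$ and $j=z$, so $j$ signs nothing else in $L$. If $t>1$, any other formula that $j$ signs in $L$ belongs to $C_j\cap\Sigma_i$, and holds at $u_{t-1}$ by I2. Thus, by Proposition 1, $j$ is not bound under $L$.

By safety, $i$ is not bound under $L$. Proposition 1 now gives an $L$-model $M'$ with a world $u_t$ that satisfies $C_i$ and falsifies $p$.

**Step 3: adding the new worlds.** Let $X$ be the set of worlds of $M'$ that satisfy $C_i$. Every $i$-edge of $M'$ ends in $X$. Take the disjoint union of $M_{t-1}$ and $M'$, and make the following changes at each $w\in X$.

- Keep the $i$-edges.
- For $j\in N(i)\setminus\{i\}$, redirect each $j$-edge to a world of $U$ that is owned by $j$ and has the same $\Sigma_i$-type as the old target. Such a world exists because the old target satisfies $\theta_j$.
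- Delete all other outgoing edges.
- Make each signature atom outside $\Sigma_i$ true at $w$ if and only if it belongs to $K$.

Discard the worlds of $M'$ outside $X$, and call the result $M_t$. The worlds of $X$ form stage $t$. By Proposition 2, they keep their $\Sigma_i$-types, which gives I2 and I5. Invariant I1 holds by construction. All atoms of $K$ hold throughout $X$, which gives I3.

For I4, consider a $j$-edge from $w\in X$ to $v$, and a signature atom $\alpha$ true at $w$.

Suppose first that $\alpha\in\Sigma_i$. In the model $M'$, the old target satisfied $\alpha$. If $\alpha$ is a signature by $j$, it also satisfied the signed document. The same is true of $v$, which has the same $\Sigma_i$-type.

Suppose instead that $\alpha\notin\Sigma_i$, so that $\alpha\in K$. If $\alpha\notin Z$, it holds at $v$ by I3. If $\alpha\in Z$, then $a>r$ and the exception in I4 applies. Finally, suppose $\alpha$ is $j\ \mathit{sig}\ d$. Then $d\in C_j$ and $v$ is owned by $j$, so $v$ satisfies $d$ by I2, unless $v=u_0$. But $v=u_0$ would imply $j=z$, hence $\alpha\in Z$ and $a>r$, contradicting I1.

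This establishes I4 and completes the construction.

**Step 4: a model of the fully signed ledger.** Let $M$ be the union of the structures $M_t$, and let $\Sigma$ be the closure of $L^*\cup\{p\}$. Let $T_b$ be the set of $\Sigma$-types of worlds of $M$ with height at least $b$. These finite sets decrease as $b$ grows, so we may choose $b>r$ with $T_b=T_{b+r}$.

Let $Y$ be the set of worlds of height at least $b+r$. By I1, every edge from $Y$ ends at height at least $b$. Neither end of such an edge is low. By I3 and I4, all atoms of $L^*$ hold at both ends, and every signature atom is binding and persistent along the edge.

Redirect each edge that leaves $Y$ to a world of $Y$ with the same $\Sigma$-type as its old target. This is possible because $T_b=T_{b+r}$. Discard the worlds outside $Y$, and make all signature atoms outside $\Sigma$ false. By Proposition 2, $\Sigma$-types are preserved. For an atom in $\Sigma$, bindingness and persistence along an edge depend only on the label and the $\Sigma$-types of its ends. The result is therefore an $L^*$-model.

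For large $t$, this model contains $u_t$, which satisfies $C_{v_t}$ and falsifies $p$. By Proposition 1, party $v_t$ is not bound under $L^*$. Hence the scheme is not effective. ∎
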